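# The Optimal Cost of Quantum Sampling from a Family of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wocjan and Abeyesinghe showed how to sample from the last of a slowly varying sequence of reversible Markov chains by passing through the quantum samples one at a time. For length $r$, adjacent fidelities at least $p$ and spectral gaps at least $\delta$, later refinements use $O(r/\sqrt{p\delta})$ walk steps. We show that following a path can be polynomially suboptimal. For every given matrix of overlaps, we determine the optimal number of steps up to a constant factor and an additive endpoint term. In particular, if all pairwise fidelities are at least $q$, then $r$ can be replaced by $\min\{r,(p/q)^{1/3}\}$, and this is tight. A variant attains the cube root using only bounds on the overlaps. Under the original hypotheses alone, we prove that $(1+o(1))\,r\sqrt{(1-p)/(p\delta(2-\delta))}$ steps suffice. The leading constant is optimal as $p\to1$, and it is within $\sqrt2$ of optimal for every $p$.

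## I. Introduction

Many algorithms in approximate counting and statistical physics reach a difficult distribution through a sequence of easier ones. Each distribution $\pi_i$ is stationary for a reversible Markov chain $P_i$. A classical algorithm runs each chain for a time proportional to the inverse of its spectral gap.

Aharonov and Ta-Shma [2] proposed carrying out this process on the quantum samples $|\pi_i\rangle=\sum_x\sqrt{\pi_i(x)}|x\rangle$. Somma et al. [4] used Szegedy's walk [3] to obtain a square-root dependence on the gap in simulated annealing. The general statement is due to Wocjan and Abeyesinghe [1, Theorem 2]. Suppose that $P_0,\dots,P_r$ have gaps at least $\delta$, that $|\langle\pi_i|\pi_{i+1}\rangle|^2\ge p$, and that $|\pi_0\rangle$ is available. Then $\tilde O(r/(p\sqrt\delta))$ walk steps suffice to sample from $\pi_r$.

Fixed-point search [5] reduces $1/p$ to $1/\sqrt p$. Eigenpath traversal [6] expresses the cost through the length of the path, and a lower bound of that form is known for Hamiltonian oracles [7]. Other work shortens the cooling schedule [8] or reduces the workspace [9]. Transducers [10, 11] remove the logarithmic factors. The constructions of Apers, Roland and Zhang [12], Cornelissen, Apers and Gribling [13], and Dubus, Ladeuze and Roland [14] give $O(r/\sqrt{p\delta})$ steps at constant error. If all pairwise fidelities are at least $q$, one may instead jump directly to the end by amplitude amplification. The best previous bound that we know in these parameters is therefore

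$$O\Big(\min\{r,(p/q)^{1/2}\}\big/\sqrt{p\delta}\Big).$$

We prove three results that go beyond it.

1. **The optimal cost for given overlaps.** We define a distance $\mathcal D$ from the overlaps and the gaps. When the overlaps are known, $O(\mathcal D+1)$ steps suffice (Theorem 1). For every matrix of overlaps, $\Omega(\mathcal D)$ steps are necessary, up to an endpoint term (Theorem 4).

2. **A cube root in place of the square root.** For $q\le p\le1/2$ and known overlaps, the worst-case cost is
$$\Theta\Big(\min\{r,(p/q)^{1/3}\}\big/\sqrt{p\delta}\Big).$$
For constant $p$, Theorem 3 attains the cube root up to logarithms without knowing the overlaps, if the Gram matrices of the two ends of the sequence have bounded norm. On an explicit family it takes $\tilde O(r^{2/3}/\sqrt\delta)$ steps, while annealing along any subsequence takes $\Omega(r/\sqrt\delta)$.

3. **The leading constant.** Given only $r$, $p$ and $\delta$, the number of steps is at most $(\kappa(p)+o(1))\,r/\sqrt{\delta(2-\delta)}$, where $\kappa(p)=\sqrt{(1-p)/p}$ (Theorem 2). Even for a classical sample, the constant cannot be less than $\max\{\sqrt{\ln(1/p)},\kappa(p)/\sqrt2\}$. If the adjacent overlaps are known, our bounds match both as $p\to0$ and as $p\to1$.

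As in [1], we count controlled walk steps. We let the index of the chain be a quantum control, and our algorithms rely on this. Such access is available whenever one circuit computes the transitions from $i$ and $x$, as for Metropolis chains with the temperature held in a register. We do not optimize the other gates. The lower bounds treat the walks as black boxes.

The distance $\mathcal D$ is a form of the adversary bound for state conversion [10, 15], reduced by symmetry. General methods for such reductions appear in [14], and flows are used to compose query algorithms in [19]. Bounding speed by a variance goes back to Mandelstam and Tamm [18]. Other borrowed ideas are credited where they occur.

Section II fixes the model, and Section III develops the primitives. Section IV gives the sampling algorithms, and Section V proves the lower bounds. Section VI treats simulated annealing.

## II. Quantum walks of reversible Markov chains

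Let $P=(p_{xy})$ be an ergodic reversible chain on a finite set $\Omega$. Suppose that its nontrivial eigenvalues have modulus at most $1-\delta$. A quantum update is any unitary $U$ on $\mathcal H=\mathbb C^\Omega\otimes\mathbb C^\Omega$ with $U|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{p_{xy}}|y\rangle$. Put

$$\mathcal A=\mathbb C^\Omega\otimes|0\rangle,\qquad \mathcal B=U^\dagger\,\mathrm{SWAP}\,U\mathcal A,\qquad W=R_{\mathcal B}R_{\mathcal A},$$

where $R_{\mathcal K}$ is the reflection about $\mathcal K$. We identify $\mathbb C^\Omega$ with $\mathcal A$ and write $s=\sqrt{\delta(2-\delta)}$.

We use the spectral theorem of [3] (see also [1, Theorem 1]). The walk fixes $|\pi\rangle$. The orthogonal complement of $|\pi\rangle$ in $\mathcal A$ has an orthonormal basis $e_k$ with orthonormal partners $e_k'\in\mathcal A^\perp$. The walk rotates the plane $(e_k,e_k')$ by $2\theta_k$, where $0<\theta_k\le\pi/2$ and $\sin\theta_k\ge s$.

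The following consequence is a case of [12, Theorem 1.1].

**Lemma 1.** For each $w\in\mathcal A$ orthogonal to $|\pi\rangle$, there is $\hat w\in\mathcal A^\perp$ with $W(w+\hat w)=-w+\hat w$ and $\|w+\hat w\|\le\|w\|/s$.

**Proof:** Set $\hat e_k=\cot\theta_k\,e_k'$ and extend linearly. ∎

For chains $P_0,\dots,P_r$ with given gap bounds $\delta_i$, we write

$$\psi_i=|\pi_i\rangle,\quad \Pi_i=\psi_i\psi_i^T,\quad R_i=2\Pi_i-I,\quad G_{ij}=\langle\psi_i,\psi_j\rangle>0,\quad s_i=\sqrt{\delta_i(2-\delta_i)}.$$

A *walk call* is a controlled application of $\sum_i|i\rangle\langle i|\otimes W_i$ or its inverse. A *reflection call* is defined in the same way with $R_i$. All operations that do not depend on the oracles are free. The *weight* of a circuit on an input is the sum, over its calls, of the probability that the control is on. This is the Las Vegas complexity of [10].

Phase estimation gives a test that always accepts $\psi_i$ and accepts its orthogonal complement in $\mathcal A$ with amplitude at most $\epsilon$. The test, and hence an approximation to $R_i$, costs $O(\log(1/\epsilon)/s_i)$ walk calls [1, Lemma 2 and Corollary 2].

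## III. Primitives

### A. Running a transducer

Consider a unitary $S=F(I\oplus O)$ on the direct sum of a public and a private space, where $O$ is one call and $F$ is free. Following [11], we say that $S$ *transduces* a unit vector $\xi$ to $\tau$ with *catalyst* $v$ if

$$S(\xi\oplus v)=\tau\oplus v.$$

Its *cost* is $\|v\|^2$. Costs add under composition: make one call on the direct sum of the private spaces, and then apply the free unitaries in order.

The next lemma is the conversion of [10, 11], with a damping step added to control the weight.

**Lemma 2.** Suppose that $S$ transduces $\xi$ to $\tau$ with cost at most $\Lambda$, and let $0<\eta<1$. There is a circuit with $n=\lceil3(\Lambda+1)/\eta^2\rceil$ calls that depends only on $F$, $\Lambda$ and $\eta$. On input $\xi$ it has weight at most $(1+\eta)\Lambda$, and it outputs $\tau$ with fidelity at least $1-4\sqrt\eta$.

**Proof:** Write $S(\xi\oplus x)=(a\xi+bx)\oplus(c\xi+dx)$. Then

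$$c\xi=(1-d)v,\qquad a\xi+bv=\tau,\qquad \|bx\|^2=\|x\|^2-\|dx\|^2.$$

Let $\rho=1-\eta/(\Lambda+1)$. Spread $\xi$ uniformly over $n$ copies of the public space, which we call time bins. In step $t=0,\dots,n-1$, apply $S$ to bin $t$ and the private space. Then multiply the private vector by $\rho$, by rotating part of it into a fresh subspace.

Put $y=(1-\rho)(1-\rho d)^{-1}v$. Since $v-y=\rho(c\xi+d(v-y))$, the private vector before step $t$ is

$$n^{-1/2}\big(1-(\rho d)^t\big)(v-y).$$

The identity $(1-\rho)v=(1-\rho d)y$ gives $\mathrm{Re}\langle y,v\rangle\ge\|y\|^2$. Hence both $\|y\|$ and $\|v-y\|$ are at most $\|v\|$. The weight is therefore at most $\frac\Lambda n\sum_t(1+\rho^t)^2\le(1+\eta)\Lambda$.

Bin $t$ finally holds $n^{-1/2}\big(\tau-by-b(\rho d)^t(v-y)\big)$. We have $\|dy\|\ge\|y\|-(1-\rho)\|v\|$, so $\|by\|^2\le2(1-\rho)\Lambda\le2\eta$. Telescoping gives $\sum_t\|b(\rho d)^t(v-y)\|^2\le\Lambda$. Thus the contents of the bins are within $\sqrt{2\eta}+\sqrt{\Lambda/n}\le2\sqrt\eta$ of $\tau$ tensored with the uniform superposition. ∎

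### B. The variance distance

For a real symmetric matrix $\Gamma$, let $m_i=\langle\psi_i,\Gamma\psi_i\rangle$ and $\sigma_i=\|(\Gamma-m_i)\psi_i\|$ be its mean and standard deviation in the state $\psi_i$.

**Definition 1.** The variance distance of the family is

$$\mathcal D=\sup\{\,m_r-m_0\ :\ \sigma_i\le1/(2s_i)\text{ for all }i\,\}.$$

Compressing $\Gamma$ to the span of the $\psi_i$ preserves the means and does not increase the variances. So $\mathcal D$ depends only on $G$ and the gap bounds.

**Lemma 3.** The distance $\mathcal D$ is the minimum of $\sum_i\|y_i\|/s_i$ over real vectors $y_i\perp\psi_i$ in the span of the samples such that

$$\sum_i(\psi_iy_i^T+y_i\psi_i^T)=\Pi_r-\Pi_0.\tag{1}$$

Any solution, together with bounds $Y_i\ge\|y_i\|$, gives a transducer from $\psi_0$ to $\psi_r$. Its cost is at most $\sum_iY_i/s_i$ with walk calls, and at most $\sum_iY_i$ with reflection calls.

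**Proof:** For any $i,j$, set

$$y=\tfrac12(\psi_j/G_{ij}-\psi_i),\qquad y'=\tfrac12(\psi_j-\psi_i/G_{ij}).$$

Then $y\perp\psi_i$, $y'\perp\psi_j$, and

$$\psi_iy^T+y\psi_i^T+\psi_jy'^T+y'\psi_j^T=\Pi_j-\Pi_i.\tag{2}$$

Summing over consecutive indices shows that (1) is feasible. The adjoint of the linear map in (1) sends $\Gamma$ to $(2(\Gamma-m_i)\psi_i)_i$. The dual norm of this vector is $\max_i2s_i\sigma_i$. Duality for the minimum norm on an affine subspace proves the first claim.

For each $i$ with $Y_i>0$, put

$$a_i=\sqrt{Y_i/(2s_i)},\qquad u_i=a_i\psi_i,\qquad w_i=-y_i/(2a_i).$$

Let $X$ have columns $\psi_0$ and the $u_i-w_i$. Let $X'$ have columns $\psi_r$ and the $u_i+w_i$. Equation (1) says that $XX^T=X'X'^T$, so $X'=XQ$ for an orthogonal matrix $Q$. We can compute $Q$ in any realization of the Gram matrix $G$.

Let $F$ mix the slots according to $Q$ on their $\mathcal A$-components and fix their $\mathcal A^\perp$-components. By Lemma 1, $v=\bigoplus_i(u_i+w_i+\hat w_i)$ is a catalyst. Its squared norm is at most

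$$\sum_i\big(a_i^2+\|w_i\|^2/s_i^2\big)\le\sum_iY_i/s_i.$$

For reflection calls, take $s_i=1$ and $\hat w_i=0$. ∎

If (1) holds as a formal identity in the symbols $\psi_j$, as (2) does, then $Q$ can be computed from the coefficients and the $Y_i$ alone.

**Corollary 1.** Suppose that all $\delta_i=\delta$, that $G_{i,i+1}^2\ge p$, and that $G_{ij}^2\ge q$ for all $i,j$, where $q\le p$. Then

$$\mathcal D\le\frac1s\min\big\{\,r\kappa(p),\ 12\,p^{-1/6}q^{-1/3}\big\}.$$

**Proof:** Rescale and shift $\Gamma$ so that $\sigma_i\le1$ and $m_0=0$. Put $\Delta=m_r$. We must bound $\Delta/(2s)$. Taking the trace of (2) against $\Gamma$ gives $|m_{i+1}-m_i|\le2\kappa(p)$, which proves the first bound.

Let $h=2/\sqrt p$ and $n=\lfloor\Delta/(8h)\rfloor$. If $\Delta<8h$, the second bound follows from $q\le p$. So assume $n\ge1$.

Every closed interval of length $h$ in $[0,\Delta]$ contains some $m_i$. We can therefore choose $n$ indices whose means lie in $[0,\Delta/4]$ and are pairwise at least $h$ apart. Let $\phi$ be the sum of their samples. Define $\phi'$ in the same way from $[3\Delta/4,\Delta]$.

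Since $h\ge2$, either set of indices satisfies $\sum_i(1+(x-m_i)^2)^{-1}\le3$ for every real $x$. Apply Cauchy–Schwarz to each coordinate in an eigenbasis of $\Gamma$, with $x$ the corresponding eigenvalue. This gives

$$\|\phi\|^2\le3\sum_i(1+\sigma_i^2)\le6n,$$

and likewise for $\phi'$.

Let $\Pi$ be the spectral projector of $\Gamma$ on $(\Delta/2,\infty)$. By Chebyshev's inequality, $\|\Pi\phi\|$ and $\|(I-\Pi)\phi'\|$ are at most $4n/\Delta$. Hence

$$n^2\sqrt q\le\langle\phi,\phi'\rangle\le\frac{8n}{\Delta}\sqrt{6n},$$

that is, $nq\Delta^2\le384$. Finally, $n\ge\Delta\sqrt p/32$, so $\Delta\le24\,p^{-1/6}q^{-1/3}$. ∎

### C. One link with unknown overlap

The next lemma is a version for two oracles of the optimal amplitude amplification transducer of [14]; see also [13].

**Lemma 4.** Let $0<p<1$. Using reflections about $\psi$ and $\phi$, one transducer maps $\psi$ to $\phi$ with cost at most $\kappa(p)$ for all real unit vectors with $g=\langle\psi,\phi\rangle\ge\sqrt p$.

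**Proof:** Let $c=(1-p)^{-1/2}$ and $a_g(x)=e^{-gx}/\sqrt{2c}\in L^2(0,\infty)$. Then $\langle a_g,a_h\rangle=1/(2c(g+h))$. In the slots of $R_\psi$ and $R_\phi$, take the catalyst

$$a_g\otimes\big(\psi-c(\phi-g\psi)\big)\ \oplus\ a_g\otimes\big(\phi+c(\psi-g\phi)\big).$$

The call reverses the signs of the two terms containing $c$. Comparing the coefficients of $\psi$ and $\phi$, we need the free unitary to map

$$(1,\ (1-cg)a_g,\ -ca_g)\mapsto(0,\ (1+cg)a_g,\ ca_g),$$
$$(0,\ ca_g,\ (1+cg)a_g)\mapsto(1,\ -ca_g,\ (1-cg)a_g)$$

for all $g$. The formula for $\langle a_g,a_h\rangle$ shows that this map preserves all inner products. It therefore extends to a unitary after spare dimensions are added. The cost is $(1+c^2(1-g^2))/(2cg)\le\kappa(p)$. ∎

A finite circuit visits only a finite-dimensional part of this auxiliary space. That part is spanned by finitely many words in the free unitaries and the control projectors, applied to the initial vector.

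### D. Pipelined reflections

Lemma 2 loses a factor that grows as the error decreases. For a long sequence we can avoid the loss by letting all stages share each walk call.

**Lemma 5.** Let all $\delta_i=\delta$. Let $C_1,\dots,C_k$ be circuits acting on a common system and on separate ancillas, each with at most $K$ reflection calls. Let $\phi_0,\dots,\phi_k$ be unit vectors of the system. Suppose that each $C_j$ has a flag qubit with two properties.

- For every system input, flag 1 implies that the system ends in $\phi_j$.
- On input $\phi_{j-1}$, the flag is 0 with probability at most $\epsilon^2$, and the weight is at most $\Lambda$.

Then, for every integer $w\ge1$, we can map $\phi_0$ to $\phi_k$ using $\lceil k\Lambda/s\rceil+w$ walk calls, with infidelity

$$O\big(kK^2/(sw)^2+k\epsilon\big).$$

**Proof:** Give each reflection call a private *cell*. This is a direct summand that copies the part of the workspace on which the control is on, with $\mathcal H$ in place of $\mathcal A$. The cells start empty. Let $\mu=(1-s)/(1+s)$ and $\nu=\sqrt{1-\mu^2}$.

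In time step $t$, make one walk call on the direct sum of all cells. Then pass the vector in time bin $t$ through $C_1,\dots,C_k$, replacing each reflection call by the free operation

$$(x,y)\mapsto(\nu y-\mu x,\ \nu x+\mu y).$$

Here $x$ is the controlled part of the passing vector, and $y$ is the $\mathcal A$-component of the cell. This process is linear, causal and invariant under time shifts. We analyze it through generating functions $\sum_tx_tz^t$.

*One cell.* A vector deposited in a cell along $\psi_i$ returns multiplied by $\ell(z)=z$. In a plane with rotation angle $2\theta$, eliminating the $\mathcal A^\perp$-component gives

$$\ell(z)=z\,\frac{\cos2\theta-z}{1-z\cos2\theta}.$$

The passing vector is multiplied by $(\ell-\mu)/(1-\mu\ell)$, which is analytic on the closed unit disc. At $z=e^{i\omega}$, this factor equals

$$\exp\Big(2i\arctan\frac{\tan(\omega/2)}s\Big)\qquad\text{and}\qquad-\exp\Big(2i\arctan\frac{s\sin\omega}{\cos\omega-\cos2\theta}\Big)$$

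in the two cases. The phases have derivatives $1/s$ and $s/\sin^2\theta$ at zero. Since $\sin\theta\ge s$, the cell acts as

$$R_ie^{i\omega L_i}+O(\omega^2/s^2),\qquad 0\le L_i\le1/s.$$

This follows by expansion for $|\omega|\le s$ and is trivial otherwise.

*One stage.* Put $\vartheta=K|\omega|/s$, and assume $\vartheta\le1$. At frequency $\omega$, stage $j$ acts as the unitary

$$C_j(\omega)=C_j(I+i\omega H_j)+O(\vartheta^2).$$

Here $H_j$ is the sum of the controlled operators $L_i$, each conjugated by the preceding part of $C_j$. Thus $0\le H_j\le K/s$. Its expectation $\tau_j$ in $\phi_{j-1}\otimes|0\rangle$ lies in $[0,\Lambda/s]$.

Let $g_j$ be the normalized ancilla state in the flagged part of $C_j(\phi_{j-1}\otimes|0\rangle)$. Define the contraction $t_j(\omega)=\langle g_j|C_j(\omega)|0\rangle$ on the system. The two flag properties give

$$t_j(\omega)=\phi_j\phi_{j-1}^\dagger+O(\vartheta+\epsilon),\qquad \langle\phi_j,t_j(\omega)\phi_{j-1}\rangle=e^{i\omega\tau_j}+O(\vartheta^2+\epsilon).$$

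*All stages.* After $j$ of these contractions, the component orthogonal to $\phi_j$ has norm $O(\vartheta+\epsilon)$. It contributes only $O((\vartheta+\epsilon)^2)$ to the next component along $\phi_{j+1}$. With $\tau=\sum_j\tau_j$, induction gives

$$b(\omega):=\langle\phi_k,t_k(\omega)\cdots t_1(\omega)\phi_0\rangle=e^{i\omega\tau}+O(k\vartheta^2+k\epsilon).$$

This estimate is trivial when $\vartheta>1$.

Start in $\sum_{t=0}^{w-1}f_t|t\rangle\phi_0$, where $f_t\propto\sin(\pi(t+1)/(w+1))$. Parseval's identity gives $\int_{-\pi}^{\pi}\omega^2|\hat f|^2\,d\omega=O(w^{-2})$. The output amplitude on $\sum_tf_t|t+\lceil\tau\rceil\rangle\phi_k\otimes g_1\otimes\cdots\otimes g_k$ is

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\omega\lceil\tau\rceil}b(\omega)|\hat f(\omega)|^2\,d\omega.$$

Its real part is $1-O(kK^2/(sw)^2+k\epsilon)$. All bins involved have been processed after $\lceil k\Lambda/s\rceil+w$ steps. ∎

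## IV. Quantum sampling

We begin with an arbitrary family whose overlaps are known.

**Theorem 1.** Given $G$, the bounds $\delta_i$ and one copy of $|\pi_0\rangle$, we can prepare $|\pi_r\rangle$ with fidelity at least $0.99$ using $O(\mathcal D+1)$ walk calls. Trace distance $\epsilon\le1/2$ is reached with an expected number

$$O\big(\mathcal D+\log(1/\epsilon)/\sqrt{\delta_r}\big)$$

of walk calls and an expected $O(1)$ copies of $|\pi_0\rangle$. Under the hypotheses of Corollary 1,

$$\mathcal D=O\Big(\min\{r,(p/q)^{1/3}\}\big/\sqrt{p\delta}\Big).$$

**Proof:** Apply Lemma 2 with a small constant $\eta$ to an optimal solution in Lemma 3. For higher precision, check that the output lies in $\mathcal A$ and apply the phase estimation test for $\psi_r$. Restart on rejection. Each run is accepted with probability at least $0.99$, and the accepted state has infidelity $O(\epsilon^2)$. ∎

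Measuring the output gives a classical sample with no larger error in total variation. The next theorem needs no information beyond that in [1].

**Theorem 2.** Fix $0<p<1$. Suppose that the gaps are at least $\delta$ and that the adjacent fidelities are at least $p$. Given only $r,p,\delta$ and one copy of $|\pi_0\rangle$, we can prepare $|\pi_r\rangle$ with fidelity $1-o(1)$ using at most

$$\Big(\sqrt{\frac{1-p}{p}}+o(1)\Big)\frac r{\sqrt{\delta(2-\delta)}}$$

walk calls. Here $r\to\infty$, and the $o(1)$ terms are uniform in $\delta$ and in the chains. If the numbers $G_{i,i+1}$ are known, the constant improves to $\min\{\kappa(p),1/\sqrt{2p}\}$.

**Proof:** Fix a small $\gamma>0$ and a large integer $b$. Replace $\psi_i$ by $\psi_i\otimes\chi_i$, where the $\chi_i$ are known unit vectors with pairwise overlap $1-\gamma$. A reflection about a new state takes one controlled $R_i$. The new Gram matrix is $(1-\gamma)G+\gamma I\ge\gamma I$, and the adjacent fidelities are at least $p'=(1-\gamma)^2p$.

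Split the sequence into $k=\lceil r/b\rceil$ blocks of at most $b$ links. Relabel the states of one block as $\psi_0,\dots,\psi_b$; a shorter block is treated in the same way. Lemma 4 gives a transducer across the block with cost at most $b\kappa(p')$ in reflection calls.

If the adjacent overlaps are known, we may instead sum (2) along the block. At interior indices this gives

$$y_i=\tfrac12\big(\psi_{i+1}/G_{i,i+1}-\psi_{i-1}/G_{i-1,i}\big).$$

The overlaps are nonnegative, so $\|y_i\|\le1/\sqrt{2p'}$. The same bound holds at the two ends. Lemma 3 and the remark after it give cost at most $(b+1)/\sqrt{2p'}$. In either case, write the cost bound as $(b+1)\kappa'$.

We turn this transducer into a stage for Lemma 5, recording all measurements coherently.

1. Run the circuit of Lemma 2 with parameter $\eta$, and measure $\Pi_b$.
2. On failure, choose a uniformly random $i$ in the block and measure $\Pi_i,\Pi_{i+1},\dots,\Pi_b$ in order. Repeat until $\Pi_b$ succeeds or a round limit is reached.
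3. Measure $\Pi_b$ into the flag.

Throughout, the system remains in the span of the block. On that span, $\sum_i\Pi_i\ge\gamma I$. Each round of step 2 therefore succeeds with probability at least $\lambda=\gamma p'^{\,b}/(b+1)$. A limit of $\lceil4\lambda^{-1}\ln r\rceil$ rounds makes the failure probability at most $r^{-4}$.

Step 2 has weight at most $4\sqrt\eta\,(b+1)/\lambda$. This is at most 1 when $\eta$ is small enough in terms of $p,\gamma,b$. The stage then has $K=O(\log r)$ calls and weight at most

$$\Lambda=(1+\eta)(b+1)\kappa'+3.$$

Apply Lemma 5 with $\epsilon=r^{-2}$ and $w=\lceil r^{2/3}/s\rceil$. The infidelity is $O(r^{-1/3}\log^2r)$, and the number of calls is at most $(\Lambda/b+o(1))r/s$. Finally, let $\gamma\to0$, $b\to\infty$ and $\eta\to0$ slowly enough with $r$. ∎

Testing and restarting as in Theorem 1 gives any error $\epsilon$. The expected cost has the same leading term, plus $O(\log(1/\epsilon)/\sqrt\delta)$.

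We now obtain a polynomial gain from inequalities on the overlaps alone. The algorithm spreads the state over the first $n$ samples and transfers it collectively to the last $n$.

**Theorem 3.** Suppose that the gaps are at least $\delta$ and that the adjacent fidelities are at least $p$. Let $A$ and $B$ be the first and last $n\ge2$ indices. Suppose that

$$G_{ij}^2\ge q\quad(i\in A,\ j\in B),\qquad \|G_{AA}\|,\|G_{BB}\|\le M,\qquad n\ge M/p.$$

Given only these bounds, we can prepare $|\pi_r\rangle$ within trace distance $\epsilon$ using

$$\tilde O\bigg(\frac1{\sqrt\delta}\Big(\frac n{\sqrt p}+\sqrt{\frac M{nq}}\Big)\bigg)$$

walk calls and $\tilde O(1)$ copies of $|\pi_0\rangle$. The notation hides powers of $\log(n/(pq\epsilon))$. For constant $p,M$ and $n=\Theta(q^{-1/3})$, the cost is $\tilde O(q^{-1/3}/\sqrt\delta)$.

**Proof:** We use three facts from [16] about a block-encoded matrix $X$.

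- An odd real polynomial of degree $d$, bounded by 1 on $[-1,1]$, can be applied to its singular values with $O(d)$ uses.
- If $a\ge1$ and $\|aX\|\le1/2$, then $aX$ can be block-encoded with $\tilde O(a)$ uses.
- Right singular vectors with singular value at least $t$ can be mapped to the corresponding left singular vectors with $\tilde O(1/t)$ uses.

Inverse-polynomial precision in these operations and in the reflections suffices, and costs only logarithmic factors. We count reflection calls, each of which takes $\tilde O(1/\sqrt\delta)$ walk calls.

*Two block encodings.* Encode $v\in\mathbb R^A$ as $\sum_iv_i|i\rangle\psi_i$, and likewise for $B$. Singular vector transformation of $\Pi_{i+1}\Pi_i$ implements $\psi_i\mapsto\psi_{i+1}$, coherently in $i$, with $\tilde O(1/\sqrt p)$ calls. The sign is correct because $G_{i,i+1}>0$. We can thus prepare the uniform unit vector $u\in\mathbb R^A$ with $\tilde O(n/\sqrt p)$ calls. With $\tilde O(1/\sqrt p)$ calls, we can also block-encode the difference operator

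$$(\nabla v)_i=(v_{i+1}-v_i)/2,\qquad 0\le i\le n-2.$$

The map $T_A=\sum_{i\in A}\langle i|\otimes\Pi_i$ has norm at most $\sqrt M$, and one call block-encodes $T_A/\sqrt n$. The same holds for $T_B$. Therefore $\tilde O(\sqrt{n/M})$ calls block-encode $T_B^\dagger T_A/(4M)$. On encoded vectors this is the nonnegative matrix $J=G_{BA}/(4M)$, which satisfies

$$n\sqrt q/(4M)\le\|Ju\|\le1/4.$$

*A pointwise estimate.* Let $m=\lceil\sqrt{np/M}\rceil\le2\sqrt{np/M}$, and define the odd polynomial of degree $2m-1$

$$f(x)=\frac12\int_0^x\frac{\sin^2(m\arcsin y)}{my^2}\,dy.$$

The integrand is at most $\min\{m,1/(my^2)\}$, and it is at least $4m/\pi^2$ for $0<y\le1/m$. Hence $\frac15\min\{mx,1\}\le f(x)\le1$ on $[0,1]$.

The kernel of $\nabla$ is spanned by $u$. Its other right singular vectors are cosines with entries bounded by $\sqrt{2/n}$. Their singular values are $\sin(\pi k/(2n))\ge k/n$ for $1\le k<n$. Since $m^2\le4n$, Cauchy–Schwarz gives

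$$\sqrt n\,\|v-\langle u,v\rangle u\|_\infty\le\Big(50\sum_{k=1}^{n-1}\Big(\frac{n^2}{m^2k^2}+1\Big)\Big)^{1/2}\|f(\nabla)v\|\le\frac{17n}m\|f(\nabla)v\|.\tag{3}$$

*The transfer.* Put $t=\min\{m/(200n),\,n\sqrt q/(4M)\}$. One of the first $O(\log(1/t))$ numbers $a=1,\frac12,\frac14,\dots$ satisfies $t/2<a\|Ju\|\le t$. For that $a$, let

$$Xv=f(\nabla)v\oplus aJv.$$

A block encoding of $X/\sqrt2$ takes $\tilde O(m/\sqrt p)$ calls.

Let $v$ be a real unit right singular vector for the least singular value $\sigma$ of $X$, with $\langle u,v\rangle\ge0$. Then $\sigma\le\|Xu\|=a\|Ju\|\le t$. By (3), we have $\|v-u\|<0.09$ and $v\ge0.9u$ entrywise. Since $J$ is nonnegative,

$$\sigma\ge a\|Jv\|\ge0.9\,a\|Ju\|\ge\max\{0.9\,\sigma,\ 0.45\,t\}.$$

So the left singular vector $Xv/\sigma$ has norm at least $0.9$ in the second summand.

Apply singular vector transformation of $X/\sqrt2$, with threshold $t/4$, to $u$. With probability at least $1/2$, the result lies in the second summand, and we can observe this event. Measuring the index then leaves $\psi_j$ for a known $j\in B$. We reach $\psi_r$ with $\tilde O(n/\sqrt p)$ further calls.

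Try each candidate $a$ up to $O(\log(1/\epsilon))$ times. An observed success yields some $\psi_j$ whichever candidate was used. The total number of reflection calls is

$$\tilde O\Big(\frac n{\sqrt p}+\frac m{t\sqrt p}\Big)=\tilde O\Big(\frac n{\sqrt p}+\sqrt{\frac M{nq}}\Big).\qquad∎$$

For an example, let $\pi_i$ put mass $1/r$ on a common state $*$ and split the rest equally between states $i$ and $i+1$. Add a negligible uniform component to make the distributions positive. Adjacent overlaps are at least $1/2$, and all other overlaps are $(1+o(1))/r$.

A schedule through these chains either has at least $r$ stages or contains a jump with overlap about $1/r$. Stage-by-stage amplitude amplification therefore costs $\Omega(r/\sqrt\delta)$ on every schedule. Theorem 1 gives $O(r^{2/3}/\sqrt\delta)$. Theorem 3, with $M=4$ and $n=\lceil r^{2/3}\rceil$, gives $\tilde O(r^{2/3}/\sqrt\delta)$.

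## V. Lower bounds

**Theorem 4.** Fix positive distributions $\pi_0,\dots,\pi_r$ on a finite set $\Omega$, with Gram matrix $G$, and fix gaps $\delta_i\in(0,1]$. Suppose that an algorithm uses $n_0$ copies of the initial sample and at most $T$ walk calls. Suppose that it prepares the final sample with fidelity at least $1-\epsilon$ for every family with these overlaps and gaps, on every state space and for all quantum updates. Then

$$T\ge(1-\epsilon)\mathcal D-\frac{n_0}{2s_0}-\frac1{2s_r}.$$

If the algorithm only outputs a classical sample within total variation $\epsilon$, the same bound holds with $\Gamma$ restricted to diagonal matrices on $\Omega$ in Definition 1.

**Proof:** Take a feasible $\Gamma$ with value $\Delta=m_r-m_0$, and replace it by $|\Gamma-m_0|$. A 1-Lipschitz function does not increase variances. We may therefore assume

$$\Gamma\ge0,\qquad m_0\le1/(2s_0),\qquad m_r\ge\Delta,\qquad \sigma_i\le1/(2s_i).$$

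*The instances.* Let $d=|\Omega|$, let $L$ be large, and put $N=L^2$. Choose independent uniformly random functions $h_1,\dots,h_L:\Omega\to[N]$, and set

$$V_h|x\rangle=L^{-1/2}\sum_{a=1}^L|a,h_a(x)\rangle.$$

With probability at least $1-d^2/L$, all $h_a$ are injective. In that case the vectors $\psi_i'=V_h\psi_i$ are quantum samples of distributions $\pi_i'$ on $[L]\times[N]$, with Gram matrix $G$. Take the chain that resamples from $\pi_i'$ with probability $\delta_i$ and otherwise stays in place.

Let $\cos\theta_i=1-\delta_i$, and let $Z|x\rangle=|x\rangle\sum_y\sqrt{p_{xy}}|y\rangle$ for this chain. Then

$$Z^\dagger\,\mathrm{SWAP}\,Z=(1-\delta_i)I+\delta_i\psi_i'\psi_i'^T.$$

For $v\perp\psi_i'$ we can thus write $\mathrm{SWAP}\,Zv=\cos\theta_i\,Zv+\sin\theta_i\,Z'v$, where $Z'$ is an isometry with range orthogonal to that of $Z$. Choose a quantum update with $U(v\otimes|1\rangle)=Z'v$ for these $v$. Its walk is

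$$W_i=I\otimes Y_i+V_h\Pi_iV_h^\dagger\otimes(I-Y_i),\tag{4}$$

where $Y_i$ rotates the plane of $|0\rangle,|1\rangle$ by $2\theta_i$. Note that $\|I-Y_i\|=2s_i$.

The distributions $\pi_i'$ have zeros. To remove them, rotate one column of $V_h$ slightly toward the uniform vector on the unused labels. This preserves $G$ and gives ergodic reversible chains with gaps $\delta_i$. By continuity of (4), the guarantee of the algorithm also holds without the rotation.

*Recording the samples.* We purify the randomness, in the manner of Zhandry [17]. Row $a$ of a database holds $h_a$ in $(\mathbb C^N)^{\otimes\Omega}$. It starts in $|\varnothing\rangle=|+\rangle^{\otimes\Omega}$, where $|+\rangle$ is uniform. Let $|x;y\rangle$ be the row vector with $(I-|+\rangle\langle+|)|y\rangle$ in factor $x$ and $|+\rangle$ elsewhere. Define

$$V=\sum_hV_h\otimes|h\rangle\langle h|,\qquad E=\frac1{\sqrt{LN}}\sum_{a,x,y}|a,y\rangle\langle x|\otimes\big(|x;y\rangle\langle\varnothing|\big)_a.$$

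The map $E$ is a contraction, since $E^\dagger E=(1-\frac1N)\frac1L\sum_aI\otimes|\varnothing\rangle\langle\varnothing|_a$.

Omit the common factor $L^{-1/2}$ and compare the terms of $V$ and $E$ for one $a$. On an empty row they differ by an operator of norm $\sqrt{d/N}$. On a nonempty row they differ by at most $\sqrt d$. Terms with different $a$ have orthogonal ranges. On states with at most $t$ nonempty rows, it follows that

$$\|V-E\|\le\sqrt{d/N}+\sqrt{dt/L}.$$

Each of $V,V^\dagger,E,E^\dagger$ adds at most one nonempty row. The same estimate, with $t+1$, therefore holds for the adjoints.

Replace $V$ by $E$ in the input copies and in (4), and call the result the *ideal run*. At most $n_0+2T$ rows are ever nonempty. As $L\to\infty$, the ideal run stays within $o(1)$ of the actual run, uniformly over algorithms. Noninjective choices of $h$ contribute $o(1)$, because $\|V_h\|\le\sqrt d$. The ideal calls are contractions, and the ideal states have norm $1-o(1)$. Hence each ideal call $O$ satisfies $O^\dagger O\Psi=\Psi+o(1)$ on the current state $\Psi$.

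*The potential.* Let $\mathcal N_a$ act as $\Gamma$ on the label $x$ of the vectors $|x;y\rangle$ in row $a$, and as zero on their orthogonal complement. Put $\mathcal N=\sum_a\mathcal N_a\ge0$. On the states under consideration, its norm is bounded independently of $L$. Directly from the definitions,

$$\mathcal NE=E(\mathcal N+\Gamma).\tag{5}$$

Thus each input copy raises $\langle\mathcal N\rangle$ by at most $m_0+o(1)$. Moreover, $[\mathcal N,E\Pi_iE^\dagger]=E[\Gamma,\Pi_i]E^\dagger$ has norm at most $\sigma_i$. By (4), one call raises $\langle\mathcal N\rangle$ by at most $\max_i2s_i\sigma_i+o(1)\le1+o(1)$. Free gates commute with $\mathcal N$. The final ideal state $\Psi$ therefore satisfies

$$\langle\mathcal N\rangle\le T+n_0m_0+o(1).\tag{6}$$

*Quantum output.* Apply $E^\dagger$ to the output register, and put $\phi=E^\dagger\Psi$. Correctness gives $\|\Pi_r\phi\|^2\ge1-\epsilon-o(1)$. By (5), the operator $EE^\dagger\le I$ commutes with $\mathcal N$. Also $\Gamma\ge m_r\Pi_r-\sigma_rI$. Hence

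$$\langle\mathcal N\rangle\ge\langle\phi,(\mathcal N+\Gamma)\phi\rangle\ge(1-\epsilon)m_r-\sigma_r-o(1).\tag{7}$$

*Classical output.* Let $\Gamma$ be diagonal. Give the output $(a,y)$ the score $\sum_x\Gamma_{xx}\mathbf 1[h_a(x)=y]$. The output distribution shares mass at least $1-\epsilon$ with $\pi_r'$. Its expected score is therefore at least $(1-\epsilon)m_r-\sigma_r-o(1)$.

On each database factor,

$$|y\rangle\langle y|\le I-|+\rangle\langle+|+N^{-1/2}I.$$

In the ideal run, each row lies in the span of $|\varnothing\rangle$ and the $|x;y\rangle$. On that span, $\sum_x\Gamma_{xx}(I-|+\rangle\langle+|)_x$ equals $\mathcal N_a$. So the expected score is at most $\langle\mathcal N\rangle+o(1)$, and the lower bound in (7) holds again.

Combine (6) and (7), let $L\to\infty$, and optimize over $\Gamma$. ∎

**Corollary 2.** Consider classical sampling within total variation $\epsilon$, using $n_0$ initial copies, with gaps $\delta$ and adjacent fidelities at least $p<1$. The following worst-case bounds hold even when $G$ is given.

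(a) With $\kappa_-(p)=\max\{\sqrt{\ln(1/p)},\sqrt{(1-p)/(2p)}\}$,

$$sT\ge(1-\epsilon)\,\kappa_-(p)\,r-(n_0+1)/2.$$

(b) Suppose also that all pairwise fidelities are at least $q$, where $q\le p\le1/2$ and $q\le1/30$. With $n=\min\{r,\lfloor(p/q)^{1/3}\rfloor\}$,

$$sT\ge(1-\epsilon)\frac n{11\sqrt p}-(n_0+1)/2.$$

**Proof:** We use distributions on the line and take $\Gamma$ proportional to position. Merging points into finitely many bins never decreases an overlap. For the distributions below, it also approximates the means and variances arbitrarily well. So Theorem 4 applies.

(a) Unit translates of a distribution with variance $\sigma^2$ give the value $r/(2s\sigma)$. Gaussians have adjacent fidelity $e^{-1/(4\sigma^2)}$, which gives the first constant.

Next take a unit vector $f(x)\propto t^{|x|}$ on $\mathbb Z$, with $0<t<1$ and $2t/(1+t^2)=\sqrt p$. Its adjacent translates have overlap $\sqrt p$. The variance of $f^2$ is $2t^2/(1-t^2)^2=p/(2(1-p))$, which gives the second constant.

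(b) With the same $f$ and $\zeta=3(n+1)q\le1/2$, set

$$\pi_i=(1-\zeta)f(\cdot-i)^2+\zeta\,\mathrm{Unif}\{0,\dots,n\},\qquad 0\le i\le n.$$

Repeat the middle distribution to reach length $r$. By concavity, the adjacent overlaps are at least $\sqrt p$. Since $f(0)^2=\sqrt{1-p}$, we have

$$G_{ij}^2\ge\pi_i(i)\pi_j(i)\ge3q(1-\zeta)\sqrt{1-p}\ge q.$$

Each variance is at most $p+\zeta n^2\le7p$, and the endpoint means differ by at least $n/2$. The value of $\Gamma$ is thus at least $n/(11s\sqrt p)$. ∎

Part (b) matches Theorem 1 at constant error once $n/\sqrt p$ is a large multiple of $n_0$. It also shows that the exponent in Theorem 3 is optimal for constant $p$ and sufficiently large constant $M$. Indeed, the matrix of the $n+1$ distinct samples has norm at most $\|f\|_1+(n+1)\sqrt{3q}=O(1)$.

Part (a) shows that the constant $\kappa(p)$ in Theorem 2 is within $\sqrt2$ of optimal, and that the ratio tends to 1 as $p\to1$. With known adjacent overlaps, the ratio tends to 1 as $p\to0$ as well.

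## VI. Quantum simulated annealing

Let $E$ be an energy function and let $\pi_b(x)\propto\pi_0(x)e^{-bE(x)}$ for $0\le b\le\beta$. Assume that $|\pi_0\rangle$ is available and that each $\pi_b$ has a reversible chain with gap at least $\delta$. Let $v(b)$ be a known positive continuous bound on the variance of $E$ under $\pi_b$. Put

$$\mathcal L=\frac12\int_0^\beta\sqrt{v(b)}\,db.$$

**Corollary 3.** As $\mathcal L\to\infty$, we can prepare $|\pi_\beta\rangle$ with fidelity $1-o(1)$ using

$$(1+o(1))\,\mathcal L\big/\sqrt{\delta(2-\delta)}$$

walk calls. The constant 1 is optimal for black-box walks, even for classical sampling.

**Proof:** Differentiation gives $\|\partial_b|\pi_b\rangle\|=\frac12\sqrt{\mathrm{Var}_{\pi_b}E}$. Divide the integral defining $\mathcal L$ into $\lceil\mathcal L/\alpha\rceil$ pieces of size at most $\alpha$. Adjacent fidelities are then at least $\cos^2\alpha$, and $\kappa(\cos^2\alpha)=\tan\alpha$. Apply Theorem 2 and let $\alpha\to0$ slowly.

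For the lower bound, let $\pi_0$ be a standard Gaussian restricted to a fine, wide grid, and let $E(x)=-x$. The variances are arbitrarily close to 1, and the mean moves by arbitrarily close to $\beta$. Apply Theorem 4 with $\Gamma$ proportional to $x$. ∎

If $0\le E\le\|H\|$, we may take $v=\|H\|^2/4$. The cost is then $(\frac14+o(1))\beta\|H\|/\sqrt{\delta(2-\delta)}$. At constant error, [1, Corollary 3] gives $O(\beta\|H\|\log^2(\beta\|H\|)/\sqrt\delta)$.

*Conclusions and Discussions.*— When the overlaps are known, the variance distance determines the cost of quantum sampling from black-box walks. It can be polynomially smaller than the cost of every annealing path. We have not determined the exact leading constant for intermediate $p$. We also do not know whether the cube root is attainable with neither known overlaps nor the norm condition of Theorem 3. Finally, our lower bounds do not cover algorithms that read transition probabilities or call the quantum updates directly.
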